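# The Degree of a Fairness Measure and the Sample Complexity of Fair Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In-processing methods trade accuracy against a measure of dependence between predictions and sensitive attributes. Many such measures are in use, with little theory for choosing among them. We determine how this choice affects the sample complexity when there are many sensitive groups. Every convex, continuous fairness measure has a *degree* $q\in\{2,3,\dots,\infty\}$. For $k$ groups of known proportions and classifiers of VC dimension $d\le k$, learning the tradeoff curve of a measure of finite degree to a small fixed error takes $\Theta(k^{1-1/q}d^{1/q})$ samples. The only possible exponents of $k$ are $1/2,2/3,3/4,\dots$ and $1$. Up to scale, exponential Rényi mutual information (ERMI) is *the only $f$-divergence with exponent $1/2$*. Shannon mutual information and total variation have exponent $1$. Moreover, for binary predictions and sample sizes between $\sqrt k$ and $k^{2/3}$, constraining ERMI is *exactly minimax optimal, whichever measure is used to judge the result*.

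## 1 Introduction

A classifier can treat each sensitive attribute fairly and still discriminate against their intersections (Kearns et al., 2018). Protecting intersections is statistically demanding, because the number $k$ of groups grows exponentially with the number of attributes. Lowy et al. (2022), for example, train with up to $2^{18}$ groups on about two thousand records. Most groups are then never observed. We ask which fairness objectives can be optimized in this regime, and from how many samples.

**Measuring fairness violation.** Demographic parity requires the prediction $\widehat Y$ to be independent of the group $S$. Violations have been penalized through Shannon mutual information (Kamishima et al., 2011), Rényi correlation (Baharlouei et al., 2020), and ERMI, the $\chi^2$-divergence from independence (Mary et al., 2019).

Lowy et al. (2022) found that their ERMI-based method gives better tradeoffs than its competitors, even when violation is evaluated by another measure. The margin grew with the number of attributes. They left open what benefits the ERMI objective has over other objectives. Compatibility with stochastic optimization does not single it out, since this extends to other $f$-divergences (Baharlouei et al., 2024). We identify a property that does.

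| Fairness measure | Degree | Samples for small fixed error |
|---|---|---|
| **ERMI** | 2 | $\Theta(\sqrt{kd})$ |
| Squared Rényi correlation (equal to ERMI for binary $\widehat Y$) | 2 | $\Theta(\sqrt{kd})$ |
| $f(t)=t^q-1$, integer $q\ge3$ | $q$ | $\Theta(k^{1-1/q}d^{1/q})$ |
| Shannon, total variation, squared Hellinger, Jensen–Shannon | $\infty$ | exponent of $k$ tends to $1$ as the error shrinks |

*Table 1: Consequences of Theorem 1 and Proposition 1.*

**Related work & contributions.** Standard generalization bounds for fair classification estimate the classifier's behavior on every group, and need at least order $k$ samples (Agarwal et al., 2018; Kearns et al., 2018). Ferrara et al. (2026) describe the overfitting of fairness penalties on sparse groups.

Sublinear bounds are known for *testing*. Monteiro Paes et al. (2023) audit a fixed classifier with about $\sqrt k$ samples, and the independence testers of Diakonikolas et al. (2021) extend to finite classes by a union bound. These results separate zero violation from large violation, and do not address the rest of the tradeoff curve.

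Mathematically, the closest work is that of Acharya et al. (2017). They show that estimating Rényi entropy of integer order $q\ge 2$ takes $\Theta(k^{1-1/q})$ samples, while non-integer orders need at least nearly linearly many. We borrow collision statistics and moment matching from this literature (Raskhodnikova et al., 2009; Valiant, 2011; Tian et al., 2017). Its lower bounds do not transfer directly to learning. A learner never has to report the penalty, and it can hedge by mixing classifiers.

Our contributions are the following.

1. We determine the sample complexity exponent of *every* convex, continuous fairness measure. For finite degree, the bounds match in both $k$ and $d$ (Theorem 1). This characterizes ERMI among $f$-divergences (Proposition 1).
2. For polynomial $f$ we also determine the dependence on the error (Theorem 2) and give efficient algorithms (Proposition 3). For ERMI, with class rates bounded below, the answer is $\Theta(d/\epsilon^2+\sqrt{kd}/\epsilon)$.
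3. We find the exact violation that a learner can guarantee when it has too few samples for its target measure (Theorem 3). For binary predictions between $\sqrt k$ and $k^{2/3}$ samples, an ERMI constraint attains it for every measure (Corollary 1).

## 2 Fair Risk Minimization through Group Moments

In this section we define the degree, give a learning algorithm, and show that its sample complexity is optimal.

The learner receives $n$ i.i.d. copies of $(X,S,Y)$, where $S\in[k]$, $Y\in[m]$, and $m\ge2$ is fixed. It knows the proportions $p_s=\mathbb P(S=s)$, for example from a census. Proposition 4 addresses unknown proportions.

A class $\mathcal H$ of classifiers has *dimension at most $d$* if, for each label $j$, the sets $\{x:h(x)=j\}$ have VC dimension at most $d$. We make the usual measurability assumptions. Let $\mathcal F$ be the set of mixtures of classifiers in $\mathcal H$, viewed as maps into the simplex $\Delta\subset\mathbb R^m$. A classifier $F$ draws $\widehat Y\sim F(X)$ and has loss $\mathcal L(F)=\mathbb P(\widehat Y\ne Y)$. Its *profile* is the vector of prediction rates in a random group:
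$$T_F=\mathbb E[F(X)\mid S].$$

Any measure that satisfies data processing in $S$ depends only on the law of $T_F$, because $\widehat Y$ and $S$ are independent given $T_F$. Below, laws on $\Delta$ are finitely supported. A law is *interior* if it is supported on $\Delta_a=\{t:\min_jt_j\ge a\}$ for some $a>0$.

**Definition 1 (fairness measure).** A fairness measure assigns a value $R(T)\in[0,\infty]$ to the law of each profile $T$, is positive on some interior law, and satisfies:

- **(A1)** $R(T)=0$ when $T$ is constant.
- **(A2)** $R(uT+(1-u)T')\le uR(T)+(1-u)R(T')$ for jointly distributed $T,T'$ and $u\in(0,1)$.
- **(A3)** For each $a>0$, $R$ is finite and uniformly continuous in Wasserstein distance on the laws on $\Delta_a$.

These axioms are close to those of Williamson and Menon (2019). They cover squared Rényi correlation, conditional value at risk of the group gaps, and the Gini mean difference. They also cover every *$f$-information*, that is, every $f$-divergence from independence:
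$$I_f(T)=\sum_j\mu_j\,\mathbb E f(T_j/\mu_j),\qquad\mu=\mathbb ET.$$
Here $f$ is convex and not affine on $(0,\infty)$, $f(1)=0$, and the usual limits apply on the boundary. Taking $f(t)=(t-1)^2$ gives ERMI:
$$D_R(T)=\sum_j\operatorname{Var}(T_j)/\mu_j.$$

The fair risk is
$$J(F)=\mathcal L(F)+\lambda R(T_F).$$
Let $n^*(k,d,\epsilon)$ be the least $n$ with the following property. For every class of dimension at most $d$ and every $p$ on at most $k$ groups, some learner achieves $J(\widehat F)\le\inf_{\mathcal F}J+\epsilon$ with probability at least $2/3$, under every distribution with proportions $p$. The learner may output any randomized classifier of $X$.

**Definition 2 (degree).** Let $M_q(T)=\mathbb E\,T^{\otimes q}$, the joint law of the predictions for $q$ independent members of one random group. The degree of $R$ is the least $q\ge1$ such that interior laws with the same $M_q$ have the same value of $R$. It is infinite if there is no such $q$.

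Since the coordinates of $T$ sum to one, $M_q$ determines all lower moments.

**Proposition 1.**

(a) Every fairness measure has degree at least two.

(b) If $m=2$, every measure of degree two is a function of $\mu$ and $D_R$, nondecreasing in $D_R$.

(c) The degree of $I_f$ is $q$ if $f$ is a polynomial of degree $q$, and infinite if $f$ is not a polynomial. In particular, the $f$-informations of degree two are the positive multiples of ERMI.

The proof is in Appendix A.

### 2.1 A Sample-Optimal Algorithm for Fair Risk Minimization

When $n\ll k$ and the groups have equal size, almost every observed group appears once. The empirical ERMI then says almost nothing about fairness. Our algorithm uses only groups that appear $q$ times, and reweights them to remove the selection bias. The splitting in step 1 follows Diakonikolas and Kane (2016).

> **Algorithm 1: Collision learner**
>
> **Input:** $n$ samples, proportions $p$, order $q\ge2$, tolerances $\alpha,\delta$.
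>
> 1. Set $\gamma=k^{1-1/q}d^{1/q}/n$ and ignore groups with $p_s<\gamma/k$. Split every other group into $\lceil np_s\rceil$ cells, sending each of its samples to a uniformly random cell. Let $p_\kappa$ be the mass of cell $\kappa$.
> 2. Draw $n'\sim\mathrm{Poi}(n/2)$ and keep the first $n'$ samples. Keep none if $n'>n$.
> 3. In each cell with at least $q$ kept samples, let $x_{\kappa,1},\dots,x_{\kappa,q}$ be the first $q$. Summing over these cells, set
> $$\widehat M(F_1,\dots,F_q)=\sum_\kappa w_\kappa\bigotimes_{i=1}^qF_i(x_{\kappa,i}),\qquad w_\kappa=\frac{p_\kappa}{\mathbb P(\mathrm{Poi}(np_\kappa/2)\ge q)}.$$
> 4. Let $\mathcal F^\alpha=(1-\alpha)\mathcal F+\alpha\mathbf 1/m$. Call $(F,\pi)$ *admissible* if $F\in\mathcal F^\alpha$, $\pi$ is a law on $\Delta_{\alpha/m}$, and $\|M_q(\pi)-\widehat M(F,\dots,F)\|_1\le\delta$.
> 5. Minimize $\widehat{\mathcal L}(F)+\lambda R(\pi)$ to within $\delta$ over admissible pairs, where $\widehat{\mathcal L}$ is the empirical loss on all samples. **Return** $F$.

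**Proposition 2.** Let $\delta_n=\sqrt{d/n}+k^{1-1/q}d^{1/q}/n$. Then
$$\mathbb E\sup_{F_1,\dots,F_q\in\mathcal F}\big\|\widehat M(F_1,\dots,F_q)-\mathbb E[T_{F_1}\otimes\cdots\otimes T_{F_q}]\big\|_1\le C_{m,q}\,\delta_n.$$

This bound does not depend on the smallest group proportion. Our main theorem shows that the resulting learner is optimal.

**Theorem 1.** Let $R$ be a fairness measure and $q\ge2$ an integer.

(a) If $\deg R\le q$, then for all $\lambda,\epsilon>0$ there is $C$ such that
$$n^*(k,d,\epsilon)\le Ck^{1-1/q}d^{1/q}\qquad\text{for all }k\ge d\ge1.$$

(b) If $\deg R\ge q$, there are $\lambda_0,c,d_0>0$ such that, whenever $0<\lambda\le\lambda_0$ and $\epsilon\le c\min\{1,\lambda\}$,
$$n^*(k,d,\epsilon)\ge ck^{1-1/q}d^{1/q}\qquad\text{for all }k\ge d\ge d_0.$$
For $f$-informations, this holds for every $\lambda>0$.

For every measure, $O(k+d)$ samples suffice at fixed error (Appendix B). Hence, with $1/\infty=0$,
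$$\sup_{\lambda,\epsilon,d}\ \limsup_{k\to\infty}\frac{\log n^*(k,d,\epsilon)}{\log k}=1-\frac1{\deg R}.$$
In terms of exponents, a given sample supports twice as many binary attributes under ERMI as under Shannon mutual information.

For polynomial $f$ we can also determine the dependence on $\epsilon$. Like Lowy et al. (2022), we assume here that no class is predicted too rarely.

**Theorem 2.** Let $R=I_f$ with $f$ a polynomial of degree $q$, and fix $\lambda>0$. Restrict the benchmark to classifiers with $\min_j\mathbb P(\widehat Y=j)\ge\mu_0$, for a sufficiently small constant $\mu_0>0$. For all $k$, all sufficiently large $d$, and all sufficiently small $\epsilon$,
$$n^*(k,d,\epsilon)=\Theta\Big(\frac d{\epsilon^2}+\frac{k^{1-1/q}d^{1/q}}\epsilon\Big).$$

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

For the lower bounds, we divide the groups into about $d$ blocks. Each block secretly follows one of two laws that agree in their first $q-1$ moments. One would like to add up the regret over blocks, but a general $R$ is neither additive nor differentiable. It is therefore unclear that knowing the hidden laws helps at all.

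We show that it helps by contradiction. If it never did, a small auxiliary population could be reused to convert the less fair law into the fairer one, a little at a time, without ever lowering $R$. This resembles the use of catalysts in quantum information (van Dam and Hayden, 2003).

**Remark 1.** We present the results for demographic parity. Theorem 1 also holds for equalized odds when the law of $(S,Y)$ is known, with constants depending on $\lambda$ (Appendix C.3).

### 2.2 Efficient Optimization of the Population Objective

Step 5 of Algorithm 1 need not be tractable for a general measure. For polynomial $f$ it can be replaced by a first-order method.

**Proposition 3.** Let $R=I_f$ with $f$ a polynomial of degree $q$.

(a) The bound in Theorem 1(a) is attained by a learner that calls a cost-sensitive classification oracle for $\mathcal H$ a number of times independent of $k$ and $d$.

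(b) Consider a model $F(\theta,x)$ whose class rates are at least $\mu_0>0$ for all $\theta$. Let $\mathcal L$ be the expectation of a nonnegative loss. Suppose that the model and the loss are uniformly Lipschitz in $\theta$, with uniformly Lipschitz gradients. Then a one-pass gradient method finds $\theta$ with $\mathbb E\|\nabla J(\theta)\|\le\epsilon$ from $O(\epsilon^{-4}+k^{1-1/q}\epsilon^{-3})$ samples. The constant does not depend on $p$ or on the number of parameters.

## 3 Optimality of ERMI under Other Fairness Measures

Suppose that the measure $R$ is prescribed, but the sample is too small to learn its tradeoff curve. Given a budget $r>0$, the learner must match the loss
$$\mathcal L_r=\inf\{\mathcal L(F):F\in\mathcal F,\ R(T_F)\le r\}$$
while keeping its own violation as small as possible. Define
$$\rho_q(r)=\sup\{R(\pi'):\ \pi,\pi'\text{ interior},\ M_q(\pi)=M_q(\pi'),\ R(\pi)\le r\}.$$

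**Theorem 3.** Fix $R$, $r>0$, and $q\ge2$.

(a) For every $\epsilon>0$ and $k\ge d$, $O(k^{1-1/q}d^{1/q})$ samples suffice to achieve $\mathcal L(\widehat F)\le\mathcal L_r+\epsilon$ and $R(T_{\widehat F})\le\rho_q(r)+\epsilon$ with probability $2/3$.

(b) For every $\rho<\rho_q(r)$ there are $\epsilon,c>0$ such that, for large $k$, no learner with at most $ck^{1-1/(q+1)}$ samples guarantees $\mathcal L(\widehat F)\le\mathcal L_r+\epsilon$ and $R(T_{\widehat F})\le\rho$ with probability $2/3$. This holds already for $d=m$.

For fixed $d$, the best guarantee is therefore a step function of $\log n/\log k$.

**Corollary 1.** Let $m=2$, fix $d\ge2$, and suppose $\sqrt k\ll n\ll k^{2/3}$. For every fairness measure, the optimal guarantee $\rho_2(r)$ is attained asymptotically by minimizing empirical loss under an upper bound on the collision estimate of ERMI. The measure enters only through this threshold, which may depend on the acceptance rate.

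For the $L_1$ violation $\sum_{j,s}|\mathbb P(\widehat Y=j,S=s)-\mu_jp_s|$ and $r\le1$, the optimal guarantee is $\rho_2(r)=\sqrt r$.

Lowy et al. (2022, Lemma 3) bound the $L_1$ violation by the square root of ERMI. In this range of sample sizes, no learner avoids that square root, even one designed for the $L_1$ violation.

Finally, the assumption of known proportions is necessary for a fixed polynomial saving in the constrained problem at all accuracies.

**Proposition 4.** Suppose that $p$ is unknown. For every fairness measure and every $q\ge2$, there are $r,\epsilon,c>0$ such that, for large $k$, no learner with at most $ck^{1-1/(q+1)}$ samples guarantees $\mathcal L(\widehat F)\le\mathcal L_r+\epsilon$ and $R(T_{\widehat F})\le r+\epsilon$ with probability $2/3$.

These results are proved in Appendix D.

## 4 Discussion and Concluding Remarks

The statistical cost of a fairness measure is set by how many members of one group must be seen together to determine it. Two is the least possible number, and ERMI is the only $f$-information that attains it. When the sample contains many pairs from the same group but almost no triples, ERMI and the acceptance rate are all that can be learned about the fairness of a binary classifier.

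Two questions remain open. We have not tracked the dependence on the number of classes. We also have not determined the exact dependence on $\epsilon$ for measures of infinite degree.

## Broader Impact and Limitations

These results show that fairness across intersections can be pursued without data from most of them. Continuous measures, however, give little weight to very small groups, so a low violation does not protect every group. The worst-group gap fails (A3), and even auditing it needs $\Omega(k)$ samples (Monteiro Paes et al., 2023).

Our bounds are worst-case and concern randomized classifiers. They establish an advantage of the ERMI objective, but do not show that this advantage caused the gains in any particular experiment.

# Appendix

Appendix A collects properties of fairness measures. Appendices B and C prove the upper and lower bounds of Section 2, and Appendix D proves the results of Section 3. Constants $c,C$ may change from line to line and never depend on $k,d,n$, or $p$.

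## A Properties of Fairness Measures

To *shrink* $T$ by a factor $u\in[0,1]$ is to replace it by $\mu+u(T-\mu)$, where $\mu=\mathbb ET$. By (A1) and (A2), the new value of $R$ is at most $uR(T)$. Shrinking two laws by the same factor preserves equality of their moments.

**Lemma 1.** If $T$ is interior and $V$ takes finitely many values, then $R(\mathbb E[T\mid V])\le R(T)$.

*Proof.* Take copies of $T$ that are conditionally i.i.d. given $V$. By (A2), their average has measure at most $R(T)$. The averages converge to $\mathbb E[T\mid V]$ in $L^1$, so (A3) applies. ∎

**Lemma 2.** For all $a,\eta>0$ and $q$, there is $\delta>0$ with the following property. If laws $\pi,\pi'$ on $\Delta_a$ satisfy $\|M_q(\pi)-M_q(\pi')\|_1\le2\delta$, then there are laws $\sigma,\sigma'$ on $\Delta_a$ with
$$M_q(\sigma)=M_q(\sigma'),\qquad|R(\sigma)-R(\pi)|\le\eta,\qquad|R(\sigma')-R(\pi')|\le\eta.$$

*Proof.* Otherwise, take counterexamples with $\delta\to0$. Along a subsequence, they converge in Wasserstein distance to two Borel probability measures with equal $M_q$.

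Partition $\Delta_a$ into finitely many pieces of small diameter. On each piece, the conditional mean of $t^{\otimes q}$ lies in the convex hull of its values there. We can therefore replace each limit by an arbitrarily close finitely supported law with the same $M_q$. By (A3), these two laws work for all late terms of the subsequence, a contradiction. ∎

*Proof of Proposition 1.* (a) A measure of degree one would satisfy $R(T)=R(\mathbb ET)=0$ on all interior laws.

(b) For $m=2$, we have $D_R=\operatorname{Var}(T_1)/(\mu_1\mu_2)$, so $M_2$ and $(\mu,D_R)$ determine each other. Shrinking gives monotonicity.

(c) If $f(t)=\sum_{i\le q}f_it^i$, then
$$I_f(T)=\sum_j\sum_{i\le q}f_i\,\mu_j^{1-i}\,\mathbb ET_j^i=:\Gamma(M_q(T)).\tag{1}$$

Conversely, suppose $\deg I_f\le q$. Fix $u>0$ and an interior point $\mu$ with $\mu_1/\mu_2=u$. For a mean-zero variable $x\in(-1,1/u)$, the profile $T=\mu+\mu_1x(e_1-e_2)$ satisfies
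$$I_f(T)=\mu_1\mathbb E\varphi_u(x),\qquad\varphi_u(x)=f(1+x)+u^{-1}f(1-ux).$$

Suppose $\varphi_u$ is not a polynomial of degree at most $q$. Then some signed measure on $q+2$ points annihilates all such polynomials but not $\varphi_u$. Add a small multiple of it to a mean-zero law that charges these points. This changes $I_f$ without changing $M_q$, a contradiction.

So every $\varphi_u$ is a polynomial of degree at most $q$. Both of its summands are convex, so $f$ is differentiable at $1$. As $u\to0$, $\varphi_u(x)\to f(1+x)-xf'(1)$ for every $x>-1$. A pointwise limit of polynomials of degree at most $q$ is again such a polynomial, and hence so is $f$.

Finally, a quadratic with $f(1)=0$ has the form $c(t-1)^2+b(t-1)$, which gives $I_f=cD_R$. ∎

## B Proofs of the Upper Bounds

We may assume that $\mathcal H$ contains the constant classifiers. Adding them increases the dimension by $O(1)$ and only strengthens the benchmark. Then $\mathcal F^\alpha\subseteq\mathcal F$.

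We use the following standard consequence of the entropy integral and the VC covering bound (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). For a class $\mathcal A$ of VC dimension $V\ge1$, fixed points $z_i$, weights $w_i$, and independent random signs $\varepsilon_i$,
$$\mathbb E\sup_{A\in\mathcal A}\Big|\sum_i\varepsilon_iw_i\mathbf 1_A(z_i)\Big|\le C\Big(V\sum_iw_i^2\Big)^{1/2}.\tag{2}$$
In particular, empirical losses and class rates have expected uniform error $O(\sqrt{d/n})$.

*Proof of Proposition 2.* The event $n'>n$ has probability at most $e^{-n/6}$, and on it the error equals one. We may therefore analyze the estimator with an unlimited supply of samples.

The cells are then independent. Let $I_\kappa$ indicate that cell $\kappa$ holds at least $q$ samples. Since $\mathbb E[w_\kappa I_\kappa]=p_\kappa$, the only bias comes from ignored groups, whose total mass is at most $\gamma$.

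Every cell has $np_\kappa\le1$, so $\mathbb EI_\kappa\ge c(np_\kappa)^q$. At most $2n$ cells come from groups with $p_s>1/n$, and each has mass at least $1/(2n)$. There are at most $k$ other cells, each of mass at least $\gamma/k$. Thus
$$\mathbb E\sum_\kappa w_\kappa^2I_\kappa\le\frac C{n^q}\sum_\kappa p_\kappa^{2-q}\le C\Big(\frac1n+\frac{k^{q-1}\gamma^{2-q}}{n^q}\Big)=C\Big(\frac1n+\frac{\gamma^2}d\Big).\tag{3}$$

By multilinearity, it suffices to take the supremum over $F_1,\dots,F_q\in\mathcal H$. Each tensor entry is then the indicator of a product of $q$ sets from VC classes. Such products have VC dimension at most $C_qd$. Symmetrize over cells and apply (2), Jensen's inequality, and (3). The expected deviation is at most $C(\sqrt{d/n}+\gamma)=C\delta_n$. ∎

*Proof of Theorem 1(a).* Mixing a classifier with the uniform prediction, with weight $\alpha$, increases its loss by at most $\alpha$ and does not increase $R$. Given $\eta>0$, take $\delta\le\eta$ from Lemma 2 with $a=\alpha/m$.

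Let $n\ge Ck^{1-1/q}d^{1/q}$, which is at least $Cd$. By Proposition 2 and Markov's inequality, with probability at least $2/3$ all losses and moments on $\mathcal F$ are estimated to within $\delta$. Two facts hold on this event.

- Each $F\in\mathcal F^\alpha$, paired with the law of $T_F$, is admissible.
- Each admissible pair satisfies $\|M_q(\pi)-M_q(T_F)\|_1\le2\delta$.

Since $\deg R\le q$, Lemma 2 gives $|R(\pi)-R(T_F)|\le2\eta$ for every admissible pair. Hence
$$J(\widehat F)\le\inf_{\mathcal F}J+\alpha+3\delta+2\lambda\eta.$$
Choose $\alpha$ and $\eta$ small enough. ∎

*The bound $O(k+d)$ for every measure.* Estimate the rates of group $s$ by $(np_s)^{-1}\sum_{i:s_i=s}F(x_i)$. The sets $\{(x,s):h(x)=j,\ s\in A\}$, for $A\subseteq[k]$, have VC dimension $O(k+d)$. So all profiles in $\mathcal F^\alpha$ are estimated in $L^1(p)$ with expected uniform error $O(\sqrt{(k+d)/n})$. Project the estimates onto $\Delta_{\alpha/m}$, minimize the resulting empirical fair risk, and apply (A3).

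*Proof of the upper bound in Theorem 2.* Let $\Pi$ be Euclidean projection onto the convex set of probability tensors whose first marginal has all entries at least $\mu_0/4$. On this set, the function $\Gamma$ in (1) has bounded first and second derivatives.

Minimize $\widehat{\mathcal L}(F)+\lambda\Gamma(\Pi\widehat M(F,\dots,F))$ to within $\delta_n$ over classifiers whose empirical class rates are at least $\mu_0/2$. With probability at least $2/3$, all estimation errors are at most $C\delta_n$. If $C\delta_n\le\mu_0/4$, every benchmark classifier is eligible, and every eligible classifier has true rates at least $\mu_0/4$. The excess risk is therefore $O(\delta_n)$. ∎

*Proof of Proposition 3.* Define $\Pi$ as above, with lower bound $\alpha/m$ in (a) and $\mu_0$ in (b).

(a) On $\mathcal F^\alpha$, $J$ is convex and has bounded second derivative along segments. By (1), its derivative at $F$ toward $F'$ is
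$$\mathcal L(F')-\mathcal L(F)+\lambda\sum_{i=1}^q\Big\langle\nabla\Gamma(M_q(T_F)),\ \mathbb E\big[T_F^{\otimes(i-1)}\otimes(T_{F'}-T_F)\otimes T_F^{\otimes(q-i)}\big]\Big\rangle.$$
Substitute $\widehat{\mathcal L}$ and $\widehat M$, applying $\Pi$ inside $\nabla\Gamma$. With probability at least $2/3$, the error is uniformly $O(\delta_n)$. The estimate is affine in the values of $F'$ on the sample, so one oracle call minimizes it.

Frank–Wolfe steps of size $u_t=2/(t+2)$ then have optimality gaps satisfying
$$e_{t+1}\le(1-u_t)e_t+Cu_t\delta_n+Cu_t^2.$$
Induction gives $e_t=O(1/t+\delta_n)$.

(b) At each iteration, run steps 1–3 with $d=1$ on $n$ fresh samples. By independence of the cells and (3), the weighted sum estimates the mean of any bounded vector-valued function of a $q$-tuple with mean squared error $O(\delta_n^2)$, in any dimension. Apply this to $\bigotimes_iF(\theta,x_i)$ and to its Jacobian. The chain rule, with $\Pi$ inside $\nabla\Gamma$, gives an estimate $\widehat g$ with $\mathbb E\|\widehat g-\nabla J\|^2=O(\delta_n^2)$.

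Let $\Lambda$ be the Lipschitz constant of $\nabla J$. A step of size $1/\Lambda$ decreases $J$ by at least $(\|\nabla J\|^2-\|\widehat g-\nabla J\|^2)/(2\Lambda)$. Take $O(\epsilon^{-2})$ steps with $n=O(\epsilon^{-2}+k^{1-1/q}/\epsilon)$, and return a uniformly random iterate. ∎

## C Precise Statement and Proof of the Lower Bounds

**Theorem 4.** Suppose $\deg R\ge q\ge2$. There are $g,\lambda_0,c,C>0$ with the following property. Let $\beta=1$ or, if $R$ is an $f$-information, let $\beta\in(0,1]$. Suppose that
$$\lambda\beta\le\lambda_0,\qquad d\ge C,\qquad k\ge Cd,\qquad\beta n\le ck^{1-1/q}d^{1/q}.$$
Then there are a class of dimension at most $d$ and proportions $p$ such that every learner, on some distribution, has excess risk at least $\lambda\beta g/2$ with probability at least $0.9$. The benchmark classifier has class rates bounded below by a positive constant.

Theorem 1(b) follows by taking $\beta=1$, or $\beta=\min\{1,\lambda_0/\lambda\}$ for $f$-informations. The second term in Theorem 2 follows by taking $\beta=4\epsilon/(\lambda g)$.

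The term $d/\epsilon^2$ is the classical agnostic lower bound (Anthony and Bartlett, 1999, Chapter 5), and it also covers the range $k<Cd$. To apply it, make $S$ independent of $(X,Y)$, so that $R$ vanishes on every classifier. Adding $m$ points of mass $1/(2m)$, one with each label, ensures the condition on class rates.

### C.1 Knowing the hidden laws helps

A *channel* is an $m\times m$ column-stochastic matrix. For a channel $K$ and a law $\pi$, write $K\pi$ for the law of $KU$ when $U\sim\pi$.

**Lemma 3.** Suppose $\deg R\ge q\ge2$. There are an interior point $\mu$, an integer $Q$, and interior laws $\pi_{v,\omega}$ and channels $K_{v,\omega}$, for $v\in[Q]$ and $\omega\in\{0,1\}$, such that:

1. $\pi_{v,0}$ and $\pi_{v,1}$ have mean $\mu$ and the same $M_{q-1}$.
2. Each $K_{v,\omega}$ has positive entries and fixes $\mu$.
3. If $(v,\omega)$ is uniform, $U\sim\pi_{v,\omega}$, and $K^\circ_v=(K_{v,0}+K_{v,1})/2$, then
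$$g:=R(K^\circ_vU)-R(K_{v,\omega}U)>0.$$

*Proof.* By Definition 2, there are interior laws $\pi_0,\pi_1$ with the same $M_{q-1}$ and $R(\pi_0)>R(\pi_1)$. Let $\mu$ be their common mean. For $N\ge2$ and $0\le i\le N$, set
$$A_i=\tfrac i{N+1}I+\big(1-\tfrac i{N+1}\big)\mu\mathbf 1^\top,\qquad\pi_\omega^i=A_i\pi_\omega.$$
These channels have positive entries and fix $\mu$. Also, $A_i=(A_{i-1}+A_{i+1})/2$ for $0<i<N$, and $\pi^0_\omega$ is the point mass $\delta_\mu$. Define the measures
$$P=\sum_{i=1}^{N-1}(\pi_0^i+\pi_1^i),\qquad P'=\sum_{i=1}^{N-1}(\pi_0^{i-1}+\pi_1^{i+1}).$$
Their difference telescopes:
$$P'-P=\delta_\mu-\pi_1^1+\pi_1^N-\pi_0^{N-1}.\tag{4}$$

For an integer $L$, put $Q=2(N-1)+L$. For $0\le l\le L$, define the laws
$$\nu_l=\frac{P+(L-l)\pi_0^{N-1}+l\pi_1^N}Q,\qquad\nu_l'=\frac{P'+(L-l)\pi_0^{N-1}+l\pi_1^N}Q.$$
By (4), $\nu_l'=\nu_{l+1}+(\delta_\mu-\pi_1^1)/Q$. Thus $\nu_l'$ arises from $\nu_{l+1}$ by replacing one mixture component with its mean. Lemma 1 gives $R(\nu_l')\le R(\nu_{l+1})$.

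As $L\to\infty$ and then $N\to\infty$, we have $\nu_0\to\pi_0$ and $\nu_L\to\pi_1$, with all laws supported on one $\Delta_a$. By (A3), we can fix $N$ and $L$ with $R(\nu_L)<R(\nu_0)$. Some $l<L$ then satisfies
$$R(\nu_l')\le R(\nu_{l+1})<R(\nu_l).$$

Now choose the $Q$ indices $v$ as follows.

- For each $i\in[N-1]$, two indices have laws $(\pi_0,\pi_1)$ and channels $(A_{i-1},A_{i+1})$.
- Another $L-l$ indices have both laws equal to $\pi_0$ and both channels equal to $A_{N-1}$.
- The last $l$ indices have both laws equal to $\pi_1$ and both channels equal to $A_N$.

Then $K^\circ_vU\sim\nu_l$ and $K_{v,\omega}U\sim\nu_l'$. ∎

### C.2 Proof of Theorem 4

**Choosing the loss.** With $(v,U)$ as in Lemma 3, the map $(K_v)_{v\in[Q]}\mapsto R(K_vU)$ is convex. It is finite near $K^\circ$, which is a relative interior point, so it has a subgradient there. Hence there are matrices $G_v$ with zero column sums such that
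$$R(K_vU)-\operatorname{avg}_v\langle G_v,K_v\rangle\ \ge\ R(K_v^\circ U)-\operatorname{avg}_v\langle G_v,K^\circ_v\rangle=:\Psi^\circ\tag{5}$$
for all tuples of channels. Choose $\lambda_0>0$ with $\lambda_0|G_v(j,i)|\le\mu_i/m$ for all $v,j,i$.

**The random instance.** Set
$$D=\lfloor d/(mQ)\rfloor,\qquad B=QD,\qquad\ell=\lfloor k/B\rfloor-1.$$
There are $B$ blocks. Block $b$ has an index $v(b)$, and each index is used $D$ times. Each block contains $\ell$ small groups of mass $\beta/(B\ell)$ and, if $\beta<1$, one large group of mass $(1-\beta)/B$.

Draw independent fair bits $\omega_b$. Each small group $s$ in block $b$ independently receives a vector $U_s\sim\pi_{v(b),\omega_b}$. Large groups have $U_s=\mu$. A member of group $s$ in block $b$ has feature $X=(b,i)$ with $i\sim U_s$, and its label satisfies
$$\mathbb P(Y=j\mid X=(b,i),S)=\frac1m+\frac{\lambda\beta\,G_{v(b)}(j,i)}{\mu_i}.$$

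Let $\mathcal H$ contain all classifiers on these $Bm\le d$ points. Every randomized classifier then belongs to $\mathcal F$ and is a tuple of channels $K=(K_b)$.

Put $\xi=(\beta n)^q/(B^q\ell^{q-1})$. Below, $o(1)$ denotes a term that tends to zero in probability as $D,\ell\to\infty$ and $\xi\to0$, uniformly in $\lambda$, $\beta$, and the learner. Since $B\asymp d$ and $B\ell\asymp k$, the constants in Theorem 4 can make $D,\ell$ as large and $\xi$ as small as we wish.

**Step 1: simplifying the objective.** Define
$$\bar J(K)=\frac{J(K)-(1-1/m)}{\lambda\beta},\qquad\Psi(K)=R\big(\operatorname{avg}_bK_b\pi_{v(b),\omega_b}\big)-\operatorname{avg}_b\langle G_{v(b)},K_b\rangle.$$
Let $2a$ be the smallest entry of the channels in Lemma 3. We claim that, uniformly over $K$ with all entries at least $a$,
$$\bar J(K)\ge\Psi(K)-o(1),\quad\text{and}\quad\bar J(K)=\Psi(K)+o(1)\ \text{ if every }K_b\text{ fixes }\mu.\tag{6}$$

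For each block, take the total variation distance between $\pi_{v(b),\omega_b}$ and the empirical law of its small groups' vectors. Let $\zeta$ be the average of these distances, so $\mathbb E\zeta\le C/\sqrt\ell$. The definition of the labels gives
$$\mathcal L(K)=1-\tfrac1m-\lambda\beta\big(\operatorname{avg}_b\langle G_{v(b)},K_b\rangle+O(\zeta)\big).$$

If $\beta=1$, the law of $T_K$ is within total variation $\zeta$ of the law inside $\Psi$. Both are supported on $\Delta_a$, so (A3) proves (6).

For an $f$-information, write $R(T)=\mathbb E\phi(T,\mathbb ET)$ with $\phi(t,z)=\sum_jz_jf(t_j/z_j)$. The function $\phi$ is nonnegative, vanishes when $t=z$, and is Lipschitz on $\Delta_a\times\Delta_a$. Moreover, $\mathbb ET_K=\operatorname{avg}_bK_b\mu+O(\beta\zeta)$. The small groups therefore contribute $\beta$ times the first term of $\Psi$, up to $O(\beta\zeta)$. The large groups contribute a nonnegative amount, which is $O(\beta\zeta)$ if every $K_b$ fixes $\mu$. This proves (6) for all $\beta$.

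**Step 2: the benchmark.** Let $K_b^\circ=K^\circ_{v(b)}$ and $K_b^*=K_{v(b),\omega_b}$. The empirical law of the pairs $(v(b),\omega_b)$ tends to the uniform law. The linear terms of $\Psi(K^\circ)$ and $\Psi(K^*)$ therefore have the same limit. By (A3), Lemma 3, and (6),
$$\bar J(K^\circ)=\Psi^\circ+o(1),\qquad\bar J(K^*)=\Psi^\circ-g+o(1).\tag{7}$$
The class rates of $K^*$ are at least $2a$.

**Step 3: what the learner sees.** Call a block *exposed* if one of its small groups is sampled at least $q$ times. A union bound shows that the expected fraction of exposed blocks is at most $\ell(\beta n/(B\ell))^q=\xi$.

The sequence of sampled groups is independent of all hidden variables. Conditional on it, the blocks are independent. In an unexposed block, a small group with $j\le q-1$ samples produces symbols with joint law $M_j(\pi_{v(b),\omega_b})$, which does not depend on $\omega_b$. Labels depend only on features. Thus, given all the data and the learner's randomness, the bits of the unexposed blocks remain independent and fair.

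**Step 4: the learner's risk.** Let $\widehat K$ be the output and set $\widetilde K=(\widehat K+K^\circ)/2$, whose entries are at least $a$. Put $\bar\pi_v=(\pi_{v,0}+\pi_{v,1})/2$, and compare the laws
$$\operatorname{avg}_b\widetilde K_b\pi_{v(b),\omega_b}\qquad\text{and}\qquad\operatorname{avg}_b\widetilde K_b\bar\pi_{v(b)}.$$

On any fixed set, their masses differ by $\operatorname{avg}_b(\omega_b-\frac12)z_b$, where $z_b\in[-1,1]$ is determined by $\widehat K$. Exposed blocks contribute at most $\xi$ in expected absolute value. By Step 3, the rest has conditional mean zero and variance at most $1/B$. Applying this to the pieces of an arbitrarily fine finite partition of $\Delta$ shows that the Wasserstein distance between the two laws is $o(1)$.

Under the second law, the block is independent of $U$ given $v$. Conditioning on $(v,U)$ therefore replaces $\widetilde K_bU$ by $\bar K_vU$, where $\bar K_v$ averages $\widetilde K_b$ over the blocks with index $v$. This averaging leaves the linear term of $\Psi$ unchanged. By (6), (A3), Lemma 1, and (5),
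$$\bar J(\widetilde K)\ge R(\bar K_vU)-\operatorname{avg}_v\langle G_v,\bar K_v\rangle-o(1)\ge\Psi^\circ-o(1).$$

Since $\bar J$ is convex, (7) now gives
$$\bar J(\widehat K)\ge2\bar J(\widetilde K)-\bar J(K^\circ)\ge\Psi^\circ-o(1)\ge\bar J(K^*)+g-o(1).$$
For suitable constants, the excess risk is at least $\lambda\beta g/2$ with probability at least $0.9$ over the instance and the sample. All instances have the same proportions, and some fixed instance attains this probability. ∎

### C.3 Equalized odds

Here the penalty is $\sum_y\mathbb P(Y=y)R(T_{F,y})$, where $T_{F,y}$ is the profile conditional on $Y=y$.

For the upper bound, run steps 1–4 of Algorithm 1 separately for each label whose probability exceeds a small constant. The remaining labels contribute arbitrarily little, because $R$ is bounded on the laws on $\Delta_{\alpha/m}$.

For the lower bound, use the above law of $(X,S)$ on the event $Y=1$, and give this event mass $1/Z$. For $j\ne1$, give $\{X=(b,i),Y=j\}$ mass
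$$\frac{\mu_i+\lambda\beta\big(G_{v(b)}(j,i)-G_{v(b)}(1,i)\big)}{ZB},$$
with $S$ uniform and independent of $X$ given $Y=j$. The normalizing constant $Z$ is deterministic and bounded.

Only the label $1$ contributes to the penalty. The loss equals a constant minus $(\lambda\beta/Z)\operatorname{avg}_b\langle G_{v(b)},K_b\rangle$, up to $O(\beta\zeta)$. For fixed $\lambda$, Steps 1–4 apply with $\lambda\beta/Z$ as the scale in $\bar J$.

## D Proofs for Section 3

*Proof of Theorem 3(a).* Replace step 5 of Algorithm 1 by minimizing $\widehat{\mathcal L}(F)$, to within $\delta$, over admissible pairs with $R(\pi)\le r$. On the event used in the proof of Theorem 1(a), the loss is at most $\mathcal L_r+\alpha+3\delta$.

Lemma 2 gives laws $\sigma,\sigma'$ with equal $M_q$ such that $R(\sigma)\le r+\eta$ and $R(T_{\widehat F})\le R(\sigma')+\eta$. Shrink both by $r/(r+\eta)$. The first now has measure at most $r$, so the second has measure at most $\rho_q(r)$. Shrinking moves each point by at most $2\eta/r$ in $\ell_1$. Choose $\alpha$ and then $\eta$ small, and apply (A3). ∎

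*Proof of Theorem 3(b).* After slight shrinking, there are laws $\pi,\pi'$ on some $\Delta_a$ with equal $M_q$, $R(\pi)<r$, and $R(\pi')>\rho$.

Take $k$ equal groups. Draw their vectors $U_s$ independently from $\pi$ in the first scenario and from $\pi'$ in the second. Let $X\sim U_S$ and $Y=X$, and let $\mathcal H$ contain all classifiers on $[m]$. Let $E$ be the event that the output channel has all diagonal entries at least $1-\epsilon/a$. Suppose the learner meets the guarantee.

In the first scenario, the identity channel is feasible with probability tending to one, and then $\mathcal L_r=0$. Every feature has probability at least $a$, so loss at most $\epsilon$ implies $E$. Hence $\mathbb P(E)\ge2/3-o(1)$.

In the second scenario, any channel in $E$ moves each vector by at most $2\epsilon/a$. For small $\epsilon$, (A3) shows that all these channels have violation above $\rho$, with probability tending to one. Hence $\mathbb P(E)\le1/3+o(1)$.

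Conditional on the sampled groups, the two scenarios give the same law of the data unless some group appears $q+1$ times. This has probability at most $n^{q+1}/k^q\le c^{q+1}$, a contradiction for small $c$. ∎

*Proof of Corollary 1.* For $m=q=2$, the learner above requires the estimated mean and variance to match, up to its tolerance, those of some law with $R\le r$. By shrinking, the attainable variances at each mean form an interval starting at zero. The constraint is therefore an upper bound on ERMI, imposed up to the same tolerance. Optimality follows from Theorem 3.

For the $L_1$ violation, write $T\in[0,1]$ for the group acceptance rate and $\mu$ for its mean, so $R(T)=2\mathbb E|T-\mu|$. The positive and negative parts of $T-\mu$ each have mean $R(T)/4$, and are bounded by $1-\mu$ and $\mu$ respectively. Thus $\operatorname{Var}T\le R(T)/4$. Since also $R(T')\le2\sqrt{\operatorname{Var}T'}$, we get $\rho_2(r)\le\sqrt r$.

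Conversely, fix $u<1$. Let $T=(1\pm u)/2$ with probability $r/2$ each, and $T=1/2$ otherwise. Let $T'=(1\pm u\sqrt r)/2$ with equal probabilities. The first two moments agree, $R(T)=ur$, and $R(T')=u\sqrt r$. Let $u\to1$. ∎

*Proof of Proposition 4.* Take an interior law with positive measure and mean $\mu$. Along its mixtures with $\delta_\mu$, $R$ is continuous and nonconstant. It is therefore nonconstant on a compact range of mixing weights inside $(0,1)$, where all atoms have mass bounded below. Subdividing this range gives laws $\pi,\pi'$ with the same mean and support, such that
$$R(\pi)\ne R(\pi'),\qquad|\pi'(t)-\pi(t)|\le\frac{\pi(t)}{q2^q}\quad\text{for all }t.$$

For $z\in[q]$, let $\sigma(z)=(-1)^{z-1}\binom qz$. Then $\sum_z\sigma(z)z^j$ equals one for $j=0$ and zero for $1\le j<q$. Define the probability laws
$$P(t,z)=\pi(t)/q,\qquad P'(t,z)=P(t,z)+(\pi'(t)-\pi(t))\sigma(z).$$

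Each group independently receives $(U_s,Z_s)=(t,z)$ with probability $P(t,z)/z$, and $Z_s=0$ otherwise. In the second scenario, use $P'$ instead. Set $p_s\propto Z_s$, $X\sim U_S$, and $Y=X$. As $k\to\infty$, the law of $U_S$ tends in probability to $\pi$ or $\pi'$ respectively. By the choice of $\sigma$ and the equality of the means, $\mathbb E(Z_sU_s)^{\otimes j}$ is the same in both scenarios for all $j\le q$.

Take $n=\lfloor ck^{1-1/(q+1)}\rfloor$ and $\tau=2n/k$. Independently draw $\mathrm{Poi}(\tau Z_sU_{s,i})$ samples with group $s$ and feature $i$. With probability tending to one there are at least $n$ samples, and in random order they are i.i.d. from the instance.

For one group, a total count above $q$ has probability $O(\tau^{q+1})$. For every other count vector, the probability has a Taylor expansion whose terms through order $\tau^q$ involve only the matched moments. The two laws of the data are therefore within total variation $Ck\tau^{q+1}=O(c^{q+1})$.

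Choose $r$ and $\epsilon$ so that $r$ and $r+\epsilon$ lie strictly between $R(\pi)$ and $R(\pi')$. For small $\epsilon$ and $c$, the event $E$ from the proof of Theorem 3(b) gives the same contradiction. ∎
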